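# On the Number of BCI-Algebras of Order $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count, up to isomorphism and up to a factor $1+o(1)$ as $n\to\infty$, the BCK-algebras of order $n$, the proper BCI-algebras of order $n$, and the BCI-algebras of order $n$ whose center is a fixed finite abelian group. Each count is an explicit sum of size $n^{(1/8+o(1))n^2}$. The proper BCI-algebras of order $n$ turn out to be asymptotically twice as numerous as the BCK-algebras of order $n-1$. This answers asymptotically a question of Bhatti, Chaudhry and Zaidi. We also describe the multiplication table of almost every algebra in these classes.

**AMS (MOS) Subject Classification Codes:** 03G25, 06F35, 05A16

**Keywords and Phrases:** BCK-algebras, BCI-algebras, center, branch, asymptotic enumeration.

## 1. Introduction

BCI-algebras are due to K. Iséki [8]. Those of orders up to six have been examined case by case in [3, 6, 10, 11, 12]. Nisar and Bhatti [13] recall the general problem posed in [3]: how many proper BCI-algebras of order $n$ are there? They treat algebras whose BCK-part $M$ has two elements, whose center has at most five elements, and in which only one branch other than $M$ is nontrivial.

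For general $n$, the estimates known to us are lower bounds. Every poset with a least element carries a BCK-algebra, so by Kleitman and Rothschild [9] there are at least $2^{(1/4+o(1))n^2}$ BCK-algebras of order $n$. The bound $2^{(n-1)(n-2)/2}$ is stated in [5, Remark 2.6]. The subclass corresponding to Hilbert algebras has been counted by computer up to order 10 in [4].

In this paper we solve the problem asymptotically. Let $J(m)$ be the number of partial involutions of an $m$-element set, so that
$$J(0)=1,\qquad J(1)=2,\qquad J(m)=2J(m-1)+(m-1)J(m-2).$$
Put
$$F(n)=\sum_{m+t=n}\frac{J(m)^t}{m!\,t!}.$$
Among the algebras of order $n$, taken up to isomorphism, let $B(n)$ count the BCK-algebras, $P(n)$ the proper BCI-algebras, and $Q(n)$ the BCI-algebras with $|M|=2$. We prove that, as $n\to\infty$,
$$B(n)\sim F(n-3),\qquad P(n)\sim 2F(n-4),\qquad Q(n)\sim F(n-5).$$
We obtain a similar formula for every fixed center. All these formulas follow from a structure theorem: almost all the algebras concerned are the *standard* algebras constructed in Section 3. The results are asymptotic and do not give exact values at small orders.

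The plan of exhibiting one large family and showing that everything else is rare follows [9]. The idea of recovering many rows of a multiplication table from a small random sample was used for racks by Ashford and Riordan [1].

## 2. Preliminaries

We write $xy$ for $x*y$. Logarithms are natural, and $n$ is always sufficiently large.

**Definition 1 [8].** A *BCI-algebra* is an algebra $(X,*,0)$ in which
$$((xy)(xz))(zy)=0,\qquad (x(xy))y=0,\qquad xx=0,$$
in which $xy=yx=0$ implies $x=y$, and in which $x0=0$ implies $x=0$. It is partially ordered by $x\le y\iff xy=0$.

**Definition 2 [2].** The *center* $I$ of $X$ is the set of minimal elements. The *branch* of $g\in I$ is $A(g)=\{x:g\le x\}$, and $M=A(0)$ is the *BCK-part*. We call $X$ a *BCK-algebra* if $|I|=1$, and *proper* otherwise.

We use the following known properties (see [2, 7, 8, 13]).

1. $x0=x$ and $(xy)z=(xz)y$. In particular, $xy\le z\iff xz\le y$.
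2. If $x\le y$, then $xz\le yz$ and $zy\le zx$. In particular, $xy\le x$ whenever $y\in A(0)$.
3. $x(x(xy))=xy$.
4. $I$ is an abelian group in which $gh=g-h$. The branches partition $X$, and comparable elements lie in the same branch. If $x\in A(g)$ and $y\in A(h)$, then $xy\in A(g-h)$ and $gy=g-h$.

The *row* of $x$ is the map $y\mapsto xy$. Let $C_x$ be its image, and let $\sigma_x$ be its restriction to $C_x$. The first lemma is the usual description of a Galois connection.

**Lemma 1.** The map $\sigma_x$ is an order-reversing involution of $C_x$, and $pq=(xq)(xp)$ for $p,q\in C_x$. The row of $x$ is determined by $\sigma_x$ and the order of $X$.

*Proof.* The first assertion follows from properties 2 and 3. Also $pq=(x(xp))q=(xq)(xp)$. If $c\in C_x$ and $c\le y$, then $c=x(xc)\le x(xy)\le y$. So $x(xy)$ is the greatest element of $C_x$ below $y$, and $xy$ is its image under $\sigma_x$. ∎

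**Definition 3.** A *partial involution* of a set $K$ is an involution of a subset of $K$, with fixed points allowed. It *misses* the points of $K$ outside its domain. Two partial involutions *agree* at $p$ if both are defined and equal there.

For $K\subseteq X$, let $\pi_x^K$ be the restriction of $\sigma_x$ to $\{p\in K\cap C_x: xp\in K\}$. This is a partial involution of $K$. When $K$ is understood, we write $\pi_x$ for it and $\operatorname{dom}x$ for its domain.

A set $T\subseteq X$ is *$j$-separated on $K$* if each $\pi_x$ with $x\in T$ misses fewer than $j$ points, and $\pi_x,\pi_y$ agree at fewer than $j$ points for distinct $x,y\in T$. The set $K$ is *homogeneous* if all products $pq$ of distinct $p,q\in K$ are equal.

**Lemma 2.** Let $m\ge1$.

(a) $J(m)\ge (m/e)^{m/2}$ and $\log J(m)=\frac m2\log\frac me+O(\sqrt m)$. Also $J(i)\le(3\sqrt m)^i$ for $i\le m$.

(b) $J(m-j)\le (e/m)^{j/2}J(m)$ for integers $0\le j\le m$.

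(c) Let $5\sqrt m\le j\le m$. The proportion of partial involutions of an $m$-set that miss at least $j$ points, or agree with a given one at $j$ or more points, is at most $2(5\sqrt m/j)^j$.

(d) The mean of $4^{m-|\operatorname{dom}\pi|}$ over all partial involutions $\pi$ of an $m$-set is $e^{O(\sqrt m)}$.

*Proof.* Put $\rho_m=J(m)/J(m-1)$. Then $\rho_1=2$ and $\rho_m=2+(m-1)/\rho_{m-1}$. With $z=\sqrt{m-1}$, the bounds $z\le\rho_{m-1}\le z+2$ give $z+4/(z+2)\le\rho_m\le z+2$. By induction,
$$\sqrt m\le\rho_m\le\sqrt m+2.$$
Hence $\sqrt{m!}\le J(m)\le\sqrt{m!}\,e^{4\sqrt m}$, and (a) follows. Part (b) follows from $m!/(m-j)!\ge(m/e)^j$.

In (c) we may round $j$ up to an integer. Each of the two events then holds for at most $\binom mjJ(m-j)\le(e^{3/2}\sqrt m/j)^jJ(m)$ partial involutions. The mean in (d) is at most $\sum_j\binom mj4^j(e/m)^{j/2}\le e^{4\sqrt{em}}$. ∎

Put $\Phi=\max_m J(m)^{n-m}$ and $\lambda=n(\log n)^{-1/3}$. By Lemma 2(a), uniformly for $0\le m\le n$,
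$$\log J(m)^{n-m}=\Big(\frac{n^2}8-\frac{(m-n/2)^2}2\Big)\log n+O(n^2).\tag{2.1}$$
Consequently
$$J(m)^{n-m}\le\Phi e^{-n^2}\quad\text{if }|m-n/2|\ge\lambda.\tag{2.2}$$
If $m=n/2+O(\lambda)$, then $J(m)=n^{(1+o(1))n/4}$. Keeping only the term of $F$ whose $m$ attains $\Phi$, we get, for fixed $\ell$,
$$F(n-\ell)\ge \Phi\, n^{-\ell n/4-o(n)}/n!.\tag{2.3}$$

## 3. Standard BCI-algebras

**Definition 4.** Take a finite abelian group $G$, an element $g\in G$, finite sets $L$ and $T$, and a partial involution $\pi_x$ of $L$ for each $x\in T$. Form the disjoint union
$$X=G\cup\{a,u\}\cup L\cup T.$$
Put $b=a$ if $g=0$, and $b=g$ otherwise.

Order $X$ as follows. The minimal elements are those of $G$, and $L$ and $T$ are antichains. We impose $0<a$ and $b<L<u$, and we place $T$ above $2g$ and above every other element lying over $2g$. Write $\bar y$ for the unique element of $G$ below $y$. Multiplication is given by three rules.

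- **(S1)** $y0=y$.
- **(S2)** For $x\in T$ and $p\in L\cup\{b\}$, let $xp=\pi_x(p)$ if this is defined, and $xp=u$ otherwise.
- **(S3)** In every other case, $yz=0$ if $y\le z$; $yz=a$ if $\bar y=\bar z$ and $y\not\le z$; and $yz=\bar y-\bar z$ if $\bar y\ne\bar z$.

We call $X$ a *standard algebra*, and we call the elements of $G\cup\{a\}$ *low*.

**Example.** Let $G=\{0,g\}$, $L=\{p,q\}$ and $T=\{x\}$, and let $\pi_x$ interchange $p$ and $q$. The branches are $0<a<x$ and $g<p,q<u$.

| $*$ | 0 | a | x | g | p | q | u |
|---|---|---|---|---|---|---|---|
| **0** | 0 | 0 | 0 | g | g | g | g |
| **a** | a | 0 | 0 | g | g | g | g |
| **x** | x | a | 0 | u | q | p | g |
| **g** | g | g | g | 0 | 0 | 0 | 0 |
| **p** | p | g | g | a | 0 | a | 0 |
| **q** | q | g | g | a | a | 0 | 0 |
| **u** | u | g | g | a | a | a | 0 |

**Lemma 3.** Every standard algebra is a BCI-algebra with center $G$.

*Proof.* By construction, $\overline{yz}=\bar y-\bar z$, and $yz=0$ exactly when $y\le z$. A low element lies below every nonzero element of its branch.

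We first show that $(yz)w=(yw)z$. We may assume $z,w\ne0$. Both sides are then low and lie in the same branch, so by symmetry it suffices to show that $yz\le w$ implies $yw\le z$.

Suppose $yz\le w$. Then $yw$ lies in the branch of $z$, and we are done if $yw$ is low. Otherwise $y\in T$, $w\in L\cup\{b\}$, $yw\le u$ and $\bar z=g$. If $z\notin L\cup\{b\}$, then $z\ge u\ge yw$. If $z\in L\cup\{b\}$, then $yz\le w$ forces $\pi_y(z)=w$, so $yw=z$.

Next, $y<y'$ implies $yz\le y'z$. This is clear for $z=0$. For $z\ne0$ the element $yz$ is low because $y\notin T$, and it is $0$ whenever $y'z=0$.

Now $(y(yz))z=(yz)(yz)=0$, and hence $(yw)(yz)=(y(yz))w\le zw$. The remaining axioms are immediate. ∎

Let $c(G)$ be the number of orbits of $\operatorname{Aut}G$ on $G$.

**Lemma 4.** For fixed $G$, the standard algebras of order $n$ with center $G$ and $|L|,|T|\ge0.4n$ form $(1+o(1))\,c(G)F(n-|G|-2)$ isomorphism classes.

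*Proof.* The set $L\cup T$ consists of the elements incomparable with some element of their own branch. Among these, $T$ consists of the maximal elements of $X$. So isomorphisms preserve $L$, $T$ and $g$. An isomorphism class therefore corresponds to an orbit of $g$, the sizes $m=|L|$ and $t=|T|$, and an orbit of families $(\pi_x)$ under $\operatorname{Sym}L\times\operatorname{Sym}T$.

By (2.2) and (2.3), the terms of $F$ with $m<0.4n$ or $t<0.4n$ may be ignored. By Burnside's lemma, it remains to show that the proportions of families fixed by the pairs $(\alpha,\beta)\ne(1,1)$ have sum $o(1)$, uniformly in $m$ and $t$.

Write $J=J(m)$. Suppose that $\beta$ moves $j$ points and that a proportion $\rho$ of the partial involutions commute with $\alpha$. Then $(\alpha,\beta)$ fixes a proportion at most $\rho^{t-j}J^{-j/2}$ of the families. At most $t^j$ permutations $\beta$ move $j$ points. So $\alpha=1$ contributes at most $\sum_{j\ge2}(t/\sqrt J)^j=o(1)$.

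Suppose next that there are $d\in\{1,2\}$ disjoint two-element sets $\{p,\alpha p\}$, with union $V$. A partial involution $\pi$ commuting with $\alpha$ is determined on $V$ by its behaviour at the $d$ points $p$. If exactly $f$ of these are mapped outside $V\cup\alpha^{-1}V$, there are $O(m^f)$ possibilities for that behaviour, and $|V\cup\pi(V)|\ge2d+2f$. Lemma 2(b) now gives $\rho\le Cm^{-d}$ for an absolute constant $C$. The sum over $\beta$ is then at most $2(Cm^{-d})^t$.

We can take $d=2$ unless $\alpha$ moves at most three points. So the permutations $\alpha\ne1$ contribute at most
$$O(m^3)(C/m)^t+2\,m!\,(C/m^2)^t=o(1).\qquad∎$$

## 4. Some results on finite BCI-algebras

Fix $\delta=10^{-9}$ and $k=\lceil n^{1-\delta}\rceil$. A *table* means a BCI-algebra on the set $\{1,\dots,n\}$. A family of tables is *negligible* if it has $o(\Phi e^{-n^{3/2}})$ members.

**Definition 5.** A BCI-algebra $X$ of order $n$ is *tame* if it has disjoint subsets $L_0,T_0$ such that $L_0$ is homogeneous, $T_0$ is $3k$-separated on $L_0$,
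$$\big||L_0|-n/2\big|\le2\lambda\qquad\text{and}\qquad|X\setminus(L_0\cup T_0)|\le4k.$$

**Lemma 5.** The tables that are not tame form a negligible family.

*Proof.* Put $\varepsilon=10^{-6}$ and $D=\lceil n^{10\delta}\rceil$. We record information about a table until it is determined, and count the possibilities.

**Step 1: rows determined by a sample.** Let $R$ be the set of elements that occur in $D$ cells of the table lying in distinct rows and distinct columns. Put $r=|R|$ and $N=X\setminus R$.

Choose independent random sets $Z_1,Z_2\subseteq X$, each containing each element independently with probability $n^{-4\delta}$. A given $q\in R$ fails to occur in $Z_1\times Z_2$ with probability at most $e^{-n^{2\delta}}$. Using Markov's inequality for the sizes, we obtain sets with $|Z_i|\le3n^{1-4\delta}$ such that every $q\in R$ equals $xy$ for some $x\in Z_1$, $y\in Z_2$. Then $qz=(xz)y$ for all $z$. So the rows in $Z_1$ and the columns in $Z_2$ determine all rows in $R$. Record $R$, $Z_1$, $Z_2$ and these rows and columns.

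For $q\in N$, take a maximal set of cells with value $q$ in distinct rows and columns. Let $V_q$ and $W_q$ be its sets of rows and columns; each has fewer than $D$ elements. If $q\in C_x$ and $x\notin V_q$, then $\sigma_x(q)\in W_q$.

The *status* of $(x,q)\in N\times N$ is the value $\sigma_x(q)$, or the statement that $q\notin C_x$. Record all the sets $V_q,W_q$ and the statuses with $x\in V_q$. Each remaining status has at most $D$ possible values. So far there are $e^{O(n^{2-3\delta})}$ possibilities.

In the rest of this proof, $\pi_x=\pi_x^R$. By Lemma 1, the table is determined once we also know the remaining statuses, the maps $\pi_x$ for $x\in N$, and the relations $x\le y$ for $x\in N$. For a given $r$ there are thus at most $e^{O(n^2)}D^{n^2}J(r)^{n-r}$ tables. By (2.1) we may assume $0.4n\le r\le0.6n$.

**Step 2: a separated set of rows.** Choose and record a maximal subset $T\subseteq N$ that is $\varepsilon r$-separated on $R$. Put $U=N\setminus T$.

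We claim that if $x,x',q\in T$ and $xp=x'p=q$ for some $p\in X$, then $x=x'$. For every $y$ we have
$$(xy)p=qy=(x'y)p.$$
So $v\mapsto vp$ is injective on $E=\pi_x(\operatorname{dom}x\cap\operatorname{dom}q)$, a set omitting fewer than $2\varepsilon r$ points of $R$. Hence $\pi_x$ and $\pi_{x'}$ agree at every $y$ that lies in all three domains and has $x'y\in E$. There are more than $(1-5\varepsilon)r$ such $y$, which proves the claim.

It follows that each $q\in T$ lies in $C_x$ for fewer than $2D$ elements $x\in T$. So the statuses in $T\times T$ have only $n^{O(nD)}$ possibilities.

Suppose the maps $\pi_x$ with $x\in T$ have been chosen, and let $z\in U$. By the maximality of $T$ and Lemma 2(c), there are at most
$$J(r)\,n^{-\varepsilon r/2}e^{O(n)}\le J(r)\,n^{-200\delta n}e^{O(n)}$$
choices for $\pi_z$. The statuses and order relations involving $z$ have at most $D^{2n}4^n=n^{20\delta n}e^{O(n)}$ choices. So each $z\in U$ contributes a factor of at most $J(r)e^{-n}$.

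It remains to count the maps $\pi_x$ and the relations $x\le y$ for $x\in T$ and $y\in T\cup R$.

**Step 3: $R$ contains a large antichain.** Suppose every antichain in $R$ has fewer than $3\varepsilon r$ elements. The map $\pi_x$ reverses the order of its domain, so it sends an element of height $i$ in that domain to an element of depth $i$. The elements of a given depth form an antichain.

Choose the domain and the fixed points of $\pi_x$, and then at most $r/2$ partners. This gives at most
$$3^r(3\varepsilon r)^{r/2}\le(27e\varepsilon)^{r/2}J(r)\le(2e)^{-n}J(r)$$
choices for $\pi_x$. The relations $x\le y$ add a factor of at most $2^n$. So there are at most $e^{O(n^{2-3\delta})}(J(r)e^{-n})^{n-r}$ such tables, which is negligible. We may assume that $R$ has an antichain of size at least $3\varepsilon r$.

**Step 4: the order relations.** We show that $T$ is an antichain. Suppose $x<y$ in $T$. The partial injection $\varphi:\pi_x(p)\mapsto\pi_y(p)$ of $R$ satisfies $\varphi(v)\ge v$. It is undefined at fewer than $2\varepsilon r$ points and fixes fewer than $\varepsilon r$ points. Its orbits therefore cover $R$ by fewer than $3\varepsilon r$ chains, contrary to Step 3.

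If $x\in T$ and $y\in\operatorname{dom}x$, then $x\not\le y$, since $xy=0$ would give $y=x(xy)=x$. So the relations $x\le y$ with $y\in R$ have at most $2^{r-|\operatorname{dom}x|}$ choices.

Consider a condition on the family $(\pi_x)_{x\in T}$, possibly depending on the rows in $R$. Suppose it has probability at most $\beta$ for independent uniformly random partial involutions. By the Cauchy–Schwarz inequality and Lemma 2(d), the sum of $\prod_{x\in T}2^{r-|\operatorname{dom}x|}$ over the families satisfying it is at most $\beta^{1/2}e^{O(n^{3/2})}J(r)^{|T|}$. For given $r$ and $|U|$, the number of tables satisfying the condition is therefore at most
$$e^{O(n^{2-3\delta})}\,\beta^{1/2}\,e^{-n|U|}\,J(r)^{n-r}.\tag{4.1}$$

Taking $\beta=1$ and using (2.2), we may assume $|U|\le k$ and $|r-n/2|\le\lambda$. In particular $|T|\ge n/3$. By (4.1), we may also discard the tables satisfying any one condition with $\beta\le2^ne^{-k^2}$.

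**Step 5: better separation.** List $T$ in numerical order. Call $x$ *bad* if $\pi_x$ misses at least $k$ points or agrees with an earlier $\pi_y$ at $k$ or more points. In the random model, Lemma 2(c) bounds the conditional probability of this by $2n(5\sqrt r/k)^k\le e^{-k}$. So more than $k$ bad elements occur with probability at most $2^ne^{-k^2}$, and we discard this case. The elements of $T$ that are not bad form a set $T_0$, which is $k$-separated on $R$ and has $|T\setminus T_0|\le k$.

**Step 6: homogeneity.** Let $a$ be a most frequent value among the products of two distinct elements of $R$. Every other value is taken by at most $r^2/2$ ordered pairs. Suppose $R$ contains $k$ disjoint ordered pairs $(p,q)$ of distinct elements with $pq\ne a$. By Lemma 1, each $\pi=\pi_x$ passes the following test at each pair:
$$\text{if } p,q\in\operatorname{dom}\pi,\text{ then }\pi(q)\pi(p)=pq.$$

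Expose a uniformly random $\pi$ one pair at a time, always choosing a pair whose points have not yet appeared, either as arguments or as values. Each step uses up at most three pairs, so we can make $\lceil k/3\rceil$ steps. At each step, $\pi$ is conditionally a uniform partial involution of the $r-O(k)$ remaining points.

The probability that $p$ or $q$ is missed or fixed, or that $\pi(p)=q$, is $O(r^{-1/2})$ by Lemma 2(b). Otherwise $(\pi(q),\pi(p))$ is uniform on $(1-o(1))r^2$ ordered pairs. So each test is passed with conditional probability at most $2/3$. All the $\pi_x$ pass all the tests with probability at most $(2/3)^{kn/9}\le e^{-k^2}$, and we discard this case too.

A maximal family of such disjoint pairs therefore has fewer than $k$ members. Deleting their points from $R$ leaves a homogeneous set $L_0$ with $|R\setminus L_0|\le2k$. The set $T_0$ is $3k$-separated on $L_0$, and $X$ is tame. ∎

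**Lemma 6.** A tame algebra has at most $n^{o(n)}$ automorphisms.

*Proof.* Choose $h=\lceil\log n\rceil$ elements $x_1,\dots,x_h\in T_0$. Form a graph on $L_0$ by joining $p$ to each defined value $\pi_{x_i}^{L_0}(p)$. All but $O(h^2k)$ points have $h$ distinct such values. So the graph has at most $n/h+O(h^2k)=o(n)$ components.

Let $Z$ consist of the $x_i$, one point from each component, and all of $X\setminus(L_0\cup T_0)$. An automorphism fixing $Z$ pointwise fixes $L_0$ pointwise. It then permutes $T_0$, and it fixes each element of $T_0$ because $T_0$ is separated. Hence there are at most $n^{|Z|}=n^{o(n)}$ automorphisms. ∎

## 5. BCI-algebras with a frame

Put $\theta=\delta/20$.

**Definition 6.** Let $X=L\cup T\cup S$ be a partition into sets of sizes $m,t,s$. From now on, $\pi_x$ and $\operatorname{dom}x$ refer to $L$. For $z\in S$, let
$$\nu(z)=|\{x\in T: z\in C_x,\ xz\in L\}|.$$
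The partition is a *frame* if the following hold.

- **(F1)** $L$ is homogeneous, $|m-n/2|\le3\lambda$ and $s\le13k$.
- **(F2)** $T$ is a maximal subset of $X$ that is $\theta m$-separated on $L$, and for some $x_0\in T$ the map $\pi_{x_0}$ misses at most $25k$ points.
- **(F3)** Each point of $L$ lies in $\operatorname{dom}x$ for at least two $x\in T$.
- **(F4)** $\nu(z)\le0.7t$ for all $z\in S$.

**Lemma 7.** Every tame algebra has a frame.

*Proof.* Call $K\subseteq X$ *full* if each $q\in K$ lies in the domain of $\pi_x^K$ for at least $|T_0|/3$ elements $x\in T_0$. Starting with $K=L_0$, repeatedly delete a point that violates this condition.

Initially there are fewer than $3k|T_0|$ pairs $(x,q)\in T_0\times K$ for which $\pi_x^K$ misses $q$. Each deletion removes more than $2|T_0|/3$ such pairs and creates fewer than $|T_0|/3$. So after at most $9k$ deletions we reach a full set $L_1$. Let $L$ be a maximal full homogeneous set containing $L_1$.

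The row of an element of $L$ takes only two values on $L$. Hence $L\cap T_0=\emptyset$ and $|L\setminus L_0|\le4k$. It follows that $T_0$ is $25k$-separated on $L$. Extend $T_0$ to a maximal $\theta m$-separated set $T$, which again is disjoint from $L$. Let $S=X\setminus(L\cup T)$. Then (F1)–(F3) hold.

Let $z\in S$, and suppose that $z\in C_x$ and $xz\in L$ for more than $2|T_0|/3$ elements $x\in T_0$. For each $q\in L$, one of these $x$ has $q\in\operatorname{dom}x$. By Lemma 1, $zq=(xq)(xz)$ and $qz=(xz)(xq)$ are products of distinct elements of $L$. So $L\cup\{z\}$ is homogeneous and full, a contradiction. Hence $\nu(z)\le2|T_0|/3+13k\le0.7t$. ∎

Given a frame, let $a$ be the common product of distinct elements of $L$.

**Lemma 8.** In an algebra with a frame, the following hold.

(a) $L$ is an antichain contained in one branch $A(g)$. Moreover $a\in A(0)\setminus\{0\}$ and $T\subseteq A(2g)$.

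(b) If $q\in L$ and $qy\in L$, then $qy=q$.

(c) $C_x\cap T=\{x\}$ for $x\in T$. An element $z$ with $|\operatorname{dom}z|\ge3\theta m$ lies in $C_x$ for at most one $x\in T$.

(d) $T$ is an antichain, and no element of $T$ is below an element of $L$. If $q\in L$, $y\in T$ and $q\le y$, then $q\le v\le y$ for some $v\in S$.

(e) Put $b=a$ if $g=0$, and $b=g$ otherwise. For $p\in L$ we have $b\le p$ and $ap=-g$, and $pa$ lies below every element of $L\setminus\{p\}$. For $x\in T$ we have $xa\notin T$, and $xb$ is an element of $S$ lying above $\operatorname{dom}x$.

(f) Put $u=x_0b$. The set $I\cup\{a,u\}$ has $|I|+2$ elements and is contained in $S$. Each of its elements $z$ satisfies $\nu(z)=0$ and $|\operatorname{dom}z|\le25k$.

*Proof.* (a) Antisymmetry gives $a\ne0$, so $L$ is an antichain. Since $pq=pq'$ for distinct $p,q,q'\in L$, property 4 puts all of $L$ in one branch $A(g)$. It also gives $a\in A(0)$, and shows that $xp\in L$ with $p\in L$ forces $x\in A(2g)$.

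(b) Here $y\in A(0)$, so $qy\le q$.

(c) Let $z=xy$ and $p\in\operatorname{dom}z\cap\operatorname{dom}x$. Then $zp=(xp)y=xp$ by (b). So $\pi_z$ and $\pi_x$ agree on their common domain. Both assertions follow because $T$ is separated.

(d) If $x\le y$ in $T$, then $\pi_x$ and $\pi_y$ agree on their common domain, so $x=y$.

Elements of $T$ and $L$ can be comparable only if $g=0$. In that case each $y\in T$ lies above $\operatorname{dom}y$, so it is below no element of $L$. Given $q\le y$, use (F3) to choose $x\in T\setminus\{y\}$ with $q\in\operatorname{dom}x$. Let $v=x(xy)$, the greatest element of $C_x$ below $y$. It lies above $q$ and above $\operatorname{dom}x\cap\operatorname{dom}y$, so $v\notin L$. Since $x\not\le y$, part (c) gives $v\notin T$.

(e) Let $p,q\in L$ be distinct. If $g=0$, then $a=pq\le p$, so $b\le p$ in all cases. Also $ap=(pq)p=0q=-g$, and $pq=a$ gives $pa\le q$. In particular $pa\notin L$. Likewise $pb\notin L$, since for $g\ne0$ it lies in $A(0)$.

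For $p\in\operatorname{dom}x$, neither $(xa)p=(xp)a$ nor $(xb)p=(xp)b$ lies in $L$. So $\operatorname{dom}(xa)$ and $\operatorname{dom}(xb)$ are disjoint from $\operatorname{dom}x$, and $xa,xb\notin T$. Finally $xb\ge xp$ for all $p\in L$. Thus $xb$ lies above $\operatorname{dom}x$, and so it is not in $L$.

(f) The row of $z\in I\cup\{a\}$ takes a single value on $L$, and this value lies in $I$. So $z\notin L\cup T$. In particular $I\cap L=\emptyset$, and therefore $\operatorname{dom}z=\emptyset$. The proof of (e) gives $|\operatorname{dom}u|\le25k$. The elements of $I\cup\{a\}$ in $A(g)$ lie below $L$, so $u$ is not one of them.

Suppose that $z\in S\cap C_x$ and $xz\in L$, where $x\in T$. Then $z\in A(g)$. Since $\sigma_x$ reverses order and $L$ is an antichain, $z$ is incomparable with every point of $\operatorname{dom}x$. This is false for $z\in I\cup\{a\}$. It is also false for $u$, because $\operatorname{dom}x$ meets $\operatorname{dom}x_0$. ∎

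**Lemma 9.** Fix $\ell\ge3$. The number of tables with $|I|\ge\ell-2$ that have a frame with $s>\ell$ is at most $\Phi\,n^{-(\ell+\theta)n/4+o(n)}$.

*Proof.* Fix $s$. All estimates below are uniform in $s$. First record:

- the frame and the elements $0$ and $a$;
- $\ell$ elements of $I\cup\{a,u\}$, which we call *marked*;
- the order, which by Lemma 8(a),(d) is determined by the relations involving $S$;
- for each $(x,z)\in(T\times S)\cup(S\times X)$, whether $z\in C_x$ and, if so, which of $L,T,S$ contains $xz$.

There are $e^{O(ns)}$ possibilities. For $z\in S$ these data determine $\operatorname{dom}z$, $\nu(z)$ and
$$\mu(z)=|\{x\in T:z\in C_x,\ xz\in S\}|\le t-\nu(z).$$

**Rows in $T$.** Let $x\in T$. The involution $\sigma_x$ interchanges $x$ and $0$, and by Lemma 8(c) involves no other element of $T$. Suppose it maps $j$ elements of $S$ into $L$ and $i$ elements of $S$ into $S$. By Lemma 2 it has at most
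$$m^jJ(m-j)J(i)\le J(m)(em)^{j/2}(3\sqrt s)^i$$
possibilities. By Lemma 1, the rows in $T$ together have at most
$$e^{O(ns)}J(m)^t\prod_{z\in S}m^{\nu(z)/2}s^{\mu(z)/2}\tag{5.1}$$
possibilities.

**Rows in $S$.** Let $z\in S$. The orbits of $\sigma_z$ that meet $S$ have at most $n^s=e^{O(n)}$ possibilities. We claim that, given the rows in $T$, the orbits that meet $T$ have $n^{O(\log n)}$ possibilities.

We already know which $y\in C_z$ have $zy\in T$. Take such a $y$ and put $x=zy$, so that $xp=(zp)y$ for all $p$. The map $p\mapsto zp$ is therefore injective on $\operatorname{dom}x$, and $zp\in S$ for at most $s$ points of $\operatorname{dom}x$. At every other point of $\operatorname{dom}x$, Lemma 8(b) gives
$$xp=\begin{cases}(zp)y&\text{if }zp\in T,\\ zp&\text{if }zp\in L.\end{cases}\tag{5.2}$$
The right side can be computed from $y$, $zp$ and the rows in $T$.

For each $x'\in T\setminus\{x\}$, consider the points $p\in\operatorname{dom}x\cap\operatorname{dom}x'$ with $zp\notin S$ and $x'p\ne xp$. There are at least $m-3\theta m-s\ge m/2$ of them. As $(y,x')$ varies, we obtain at most $n^2$ such subsets of $L$. A greedy choice gives a set $H$ of $O(\log n)$ points meeting them all.

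Record $H$ and the values $zp$ for $p\in H$. Then $zy$ is the only $x\in T$ satisfying (5.2) at all $p\in H\cap\operatorname{dom}x$ with $zp\notin S$. This proves the claim.

Only $\pi_z$ remains. Let $W(z)$ be the number of its possibilities multiplied by the factor $m^{\nu(z)/2}s^{\mu(z)/2}$ from (5.1). There are three cases.

*Case (i): $z$ is marked.* By Lemma 8(f), $W(z)\le n^{25k}s^n=e^{O(ns)}$. There are only $\ell$ such elements.

*Case (ii): $z$ is unmarked and $|\operatorname{dom}z|<3\theta m$.* There are at most $n^{3\theta m/2}e^{O(n)}$ choices for $\pi_z$. By (F4),
$$\nu(z)+(1-\delta)\mu(z)\le(1-0.3\delta)t=(1-6\theta)t.$$
Since $s=O(n^{1-\delta})$, we get $W(z)\le n^{(1-3\theta+o(1))n/4}$.

*Case (iii): $z$ is unmarked and $|\operatorname{dom}z|\ge3\theta m$.* By Lemma 8(c), $\nu(z)+\mu(z)\le1$. By the maximality of $T$ and Lemma 2(c), there are at most $J(m)n^{-\theta m/2}e^{O(n)}$ choices for $\pi_z$. So $W(z)\le n^{(1-\theta+o(1))n/4}$.

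**Rows in $L$.** These are now determined. By (F3), each $q\in L$ equals $xp$ with $x\in T$ and $p\in L$. Then $qy=(xy)p$. Either the row of $xy$ is already known, or $xy\in L$ and $(xy)p$ is given by homogeneity.

Finally, $J(m)^t\le\Phi J(m)^{-s}=\Phi\,n^{-(1+o(1))sn/4}$. So for the given $s$ the number of tables is at most
$$\Phi\,n^{-(\ell+\theta(s-\ell))n/4+o(ns)}.$$
Since $s\le(\ell+1)(s-\ell)$, summing over $s>\ell$ proves the lemma. ∎

**Lemma 10.** If $X$ has a frame with $S=I\cup\{a,u\}$, then $X$ is the standard algebra given by $I$, $g$, $L$, $T$ and $(\pi_x)_{x\in T}$.

*Proof.* **The order.** For $x\in T$, the element $xb\in S$ lies above a point of $L$, so $xb=u$. By (F3), $b<L<u$. If $g=0$, then $u=xa\le x$.

Suppose $g\ne0$ and $2g=0$. Then $xa\in A(0)\setminus T=\{0,a\}$. The relation $x\le a$ would give $xp\le ap=-g$, so that $xp\in I$ for all $p\in L$. This is impossible, so $a=xa\le x$.

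Together with Lemma 8(a),(d), this shows that in every case the order is that of Definition 4. In particular, $a\le z$ for every nonzero $z\in A(0)$.

A low product $yz$ is determined by its branch and by whether $y\le z$, and it is given by (S3). So it suffices to check (S2) and to show that all other products $yz$ with $z\ne0$ are low. For $y\in I$ this is property 4.

For the other rows we use the identity $(yz)p=(yp)z$. It shows that the row of $yz$ takes no more values on $L$ than the row of $y$. Rows in $L$ take exactly two values on $L$, and rows in $T$ take more. Let $z\ne0$.

**Rows in $L$.** For $q\in L$ we have $qz\notin T$. If $qz\in L\cup\{u\}$, then $z\in A(0)$, so $qz\le qa$. This contradicts Lemma 8(e), so $qz$ is low.

**The row of $u$.** Given $p\in L$, choose $x\in T$ with $p\in\operatorname{dom}x$. Then $up=(xp)b$ is low, nonzero and in $A(0)$. Hence $up=a$ for all $p\in L$, and so $uz\notin L\cup T$. If $uz=u$, then $z\in A(0)$ and $a=(uz)p=(up)z=az=0$, a contradiction. So $uz$ is low.

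**The row of $a$.** We have $(az)p=(ap)z\in I$ for all $p\in L$. No element of $L\cup T\cup\{u\}$ has this property, so $az$ is low.

**Rows in $T$.** Let $x\in T$ and $z\in L\setminus\operatorname{dom}x$. Then $z\notin C_x$, because $\nu$ vanishes on $S$, $C_x\cap T=\{x\}$ and $\sigma_x(x)=0$. Hence $x(xz)<z$, and so $x(xz)\le b\le z$. Properties 2 and 3 give $xz=xb=u$. This proves (S2).

Now let $z\notin L\cup\{0,b\}$. If $xz\in T$, then $xz=x$ and $z\in A(0)$. This gives $x=xz\le xa\le x$, whereas $xa\notin T$. If $xz\in L\cup\{u\}$, then $z\in A(g)$, so $z\ge u$ and $xz\le x(xb)\le b$. This too is impossible, so $xz$ is low. ∎

## 6. On BCI-algebras of order $n$

**Theorem 1.** There is an absolute constant $\gamma>0$ such that the following holds for each fixed $\kappa\ge1$ and all sufficiently large $n$. Apart from at most
$$n^{-\gamma n}F(n-\kappa-2)$$
isomorphism classes, every BCI-algebra of order $n$ with $|I|\ge\kappa$ is standard, has $|I|=\kappa$, and has $|L|,|T|=n/2+o(n)$.

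*Proof.* Put $\ell=\kappa+2$. By Lemma 5, the algebras that are not tame form at most $\Phi e^{-n^{3/2}}$ classes.

By Lemma 6, each class of tame algebras contains at least $n!\,n^{-o(n)}$ tables. So by Lemma 9, the tame algebras with $|I|\ge\kappa$ that have a frame with $s>\ell$ form at most
$$\Phi\,n^{-(\ell+\theta)n/4+o(n)}/n!$$
classes. By (2.3), these two bounds together are at most $n^{-\theta n/5}F(n-\ell)$.

By Lemma 7, every remaining algebra has a frame with $s\le\ell$. Lemma 8(f) then gives $|I|=\kappa$ and $S=I\cup\{a,u\}$. Lemma 10 and (F1) finish the proof, with $\gamma=\theta/5$. ∎

**Theorem 2.** Let $G$ be a fixed finite abelian group. As $n\to\infty$, the number of isomorphism classes of BCI-algebras of order $n$ with center isomorphic to $G$ is
$$(1+o(1))\,c(G)\,F(n-|G|-2).$$

*Proof.* Combine Theorem 1 for $\kappa=|G|$ with Lemmas 3 and 4. ∎

**Theorem 3.** As $n\to\infty$,
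$$B(n)\sim F(n-3),\qquad P(n)\sim2F(n-4)\sim2B(n-1),\qquad Q(n)\sim F(n-5)\sim B(n-2).$$
The logarithm of each of $B(n)$, $P(n)$ and $Q(n)$ is
$$\frac{n^2}8\log\frac n{2e}+(1+o(1))\frac{n^2}{32\log n}.$$

*Proof.* For $B(n)$, apply Theorem 2 to the trivial group. For $P(n)$, Theorem 1 with $\kappa=2$ shows that only the center $\mathbb Z_2$ matters, and $c(\mathbb Z_2)=2$.

Now let $|M|=2$. If $|I|\le2$, a frame would give $T\subseteq A(2g)=M$. So such algebras are not tame, and they may be ignored by Lemma 5 and (2.3). By Theorem 1 with $\kappa=3$, it remains to count the standard algebras with center $\mathbb Z_3$. These have $|M|=2$ exactly when $g\ne0$. The nonzero elements of $\mathbb Z_3$ form one orbit, so the proof of Lemma 4 gives $Q(n)\sim F(n-5)$.

For fixed $\ell$ we have $\log F(n-\ell)=\log\Phi+O(n\log n)$. For $m=n/2+h$ with $|h|\le\lambda$, Lemma 2(a) gives
$$\log J(m)^{n-m}=\frac{n^2}8\log\frac n{2e}+\frac{nh}4-\Big(\frac12+o(1)\Big)h^2\log n+O(n^{3/2}).$$
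By (2.2), $\log\Phi$ is the maximum over this range. It is attained at $h\sim n/(4\log n)$, which gives the last assertion. ∎

**Corollary.** As $n\to\infty$, the proportion of isomorphism classes of BCI-algebras of order $n$ that are simple BCK-algebras, ordered as $0<a<L<u<T$ with $L$ and $T$ antichains, tends to $1$.

*Proof.* By Theorems 1 and 3, almost all classes are standard with trivial center. In such an algebra $((xy)y)y=0$ for all $x$ and all $y\ne0$. So every nonzero ideal is the whole algebra. ∎
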